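\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Almost norming vertices on orbitopes]{Almost norming vertices for
homogeneous polynomials on orbitopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let \(T\) be the orbit of a unit vector under a closed subgroup of \(O(n)\), and
let \(K\) be its convex hull. For an \(m\)-homogeneous polynomial \(P\) drawn
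from the Bombieri Gaussian measure, we compare
\[
M(P)=\max_{x\in K}|P(x)|
\qquad\text{and}\qquad
V(P)=\max_{v\in T}|P(v)|.
\]
We prove that for every \(\eta>0\) there is a constant \(C_\eta\), independent
of the degree, the dimension and the orbit, such that
\[
\E M(P)\leq(1+\eta)\,\E V(P)+C_\eta .
\]
Hence \(V(P)/M(P)\to1\) in probability, uniformly in the degree, whenever the
Gaussian width of \(T\) tends to infinity. This is the case if the group acts
irreducibly and \(n\to\infty\). If \(T\) is an arbitrary compact subset of the
unit sphere, we show that \(\E M(P)\leq C\,\E V(P)\) with an absolute constant.
However, for each fixed \(m\geq2\) there are polytopes inscribed in the unit
sphere, with two orbits of vertices and width tending to infinity, whose
vertices are not almost norming.
\end{abstract}

\maketitle

\section{Introduction}

A linear functional on a compact convex set attains its norm at an extreme
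point. A polynomial of higher degree need not do so, and Carando and Zalduendo
\cite{CZ} asked how often it does. The question has been examined mostly one
body at a time: for the ball of \(\ell_1^n\) in \cite{PGV,PZ12}, and for the
simplex in \cite{PSZ} and, in the quadratic case, in \cite{CP,Chen}. Local
maxima at a vertex are studied in \cite{PZ19}.

Pinasco and Zalduendo \cite{PZ26} recently proposed an approximate version of
the problem. Let \(K\subset\R^n\) be a compact convex set whose extreme points,
which we call vertices, form a compact set \(T\). Write
\[
M(P)=\max_{x\in K}|P(x)|,
\qquad
V(P)=\max_{v\in T}|P(v)|,
\]
and let \(P\) be an \(m\)-homogeneous polynomial drawn from the Gaussian measure
\(\gamma_{m,n}\) of the Bombieri norm. They proved that, for the cube and fixed
\(m\),
\[
1-\frac{V(P)}{M(P)}=O_{\Prob}(n^{-1/2}).
\]
Their argument rests on the fact that the cube is a product of intervals. The
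square-free part of \(P\) is affine on each interval, and the remaining part is
small.

The cube has two other properties which might account for this behaviour. Its
vertices lie on a sphere centered at the origin, and they are all alike under
its group of symmetries. We ask whether either property is enough, in the
absence of any product structure, to make the vertices almost norming.

The second one is. The convex hull of an orbit of a closed subgroup of \(O(n)\)
is called an \emph{orbitope} \cite{SSS}. Our main result says that if \(T\) is
the orbit of a unit vector, then for every \(\eta>0\)
\[
\E M(P)\leq(1+\eta)\,\E V(P)+C_\eta ,
\]
where \(C_\eta\) depends on nothing but \(\eta\). It follows that
\[
\frac{V(P)}{M(P)}\longrightarrow1
\]
in probability along any sequence of such orbits whose Gaussian widths tend to
infinity, and the degree may vary arbitrarily along the sequence. For
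irreducible groups it suffices that \(n\to\infty\). The result covers the convex
hull of the signed permutations of any nonzero vector. It also shows that, in
high dimension, a typical polynomial is almost normed by the permutation
matrices on the set of doubly stochastic matrices, and by the orthogonal
matrices on the unit ball of the operator norm.

The first property gives less. For every compact subset \(T\) of the unit sphere
we prove that
\[
\E M(P)\leq C\,\E V(P)
\]
with an absolute constant. On the other hand, for each fixed \(m\geq2\) we
construct polytopes inscribed in the unit sphere, with only two orbits of
vertices and with width tending to infinity, for which \(V(P)/M(P)\) stays away
from \(1\). If the two orbits may have different radii, the quotient can tend to
zero.

The proof of the main result also exploits a multilinear object, but of a
different kind. We compare \(P\) with the \(m\)-linear form
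\(A(x_1,\dots,x_m)\) having independent Gaussian coefficients, which is normed
by the vertices of any convex set. The comparison is made between exponential
averages. Suitably normalized, \(A\) asymptotically dominates \(P\) on every
set, and on an orbit the two are asymptotically equal. Thus we can pass from
\(P\) on \(K\) to \(A\) on \(K^m\), from there to \(A\) on \(T^m\), and back to
\(P\) on \(T\). Two further steps are needed. To make the estimate independent
of the degree, we replace a large degree by a bounded one on a tensor power of
the orbit. To return from averages to maxima with an error which is small
compared with \(\E V(P)\), we cut the orbit at a scale where it has little
entropy.

The comparison between \(P\) and \(A\) draws on the theory of spin glasses. For
the discrete cube and the sphere, the domination is due to Issa \cite{Issa} and
to Bates and Sohn \cite{BS}, and we follow their method. For the discrete cube,
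the equality was proved by Chen, Issa and Mourrat \cite{CIM}. Our proof of the
equality on a general orbit combines Panchenko's ultrametricity theorem and
synchronization argument \cite{PaUltra,PaMulti} with a use of the
Brascamp--Lieb inequality, conditionally on a sampled point. This last device
has been applied on the discrete cube and its slices; see Boursier and Mourrat
\cite[Section 5]{BM} and the references there.

Since ultrametricity enters through a compactness argument, we obtain no
explicit bound on \(C_\eta\). In particular, we do not recover the rate of
\cite{PZ26} for the cube. We also make no claim about exact attainment of the
norm.

Section 2 fixes the notation and the Gaussian tools. Section 3 contains the two
counterexamples. In Section 4 we treat inscribed bodies and reduce the problem
to averages of a bounded number of vertices. Section 5 compares the polynomial
with the multilinear form, and Section 6 relates exponential averages to maxima.
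The main theorem and its corollary are proved in Section 7.

\section{Preliminaries}

We write \(|\cdot|\) for the Euclidean norm, \(B_2^n\) for its unit ball and
\(S^{n-1}\) for the unit sphere. The letters \(C,c\) denote positive constants,
which may change from line to line and depend only on their subscripts. The
Gaussian width of a bounded set \(S\subset\R^n\) is
\[
w(S)=\E\sup_{x\in S}\ip gx ,
\]
where \(g\) is a standard Gaussian vector.

A polynomial with law \(\gamma_{m,n}\) has the form
\[
P(x)=\sum_{|\alpha|=m}\sqrt{m!/\alpha!}\;g_\alpha x^\alpha
\]
with independent standard Gaussian variables \(g_\alpha\), so that
\[
\E[P(x)P(y)]=\ip xy^m .
\]
We denote by \(A\) the \(m\)-linear form on \(\R^n\) whose \(n^m\) coefficients
are independent standard Gaussian variables. Its covariance is
\(\prod_l\ip{x_l}{y_l}\), and \(x\mapsto A(x,\dots,x)\) has law
\(\gamma_{m,n}\).

All our Gaussian processes are centered, and are linear functions of a
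finite-dimensional standard Gaussian vector. We use freely the
Sudakov--Fernique inequality and Sudakov's minoration \cite{LT,Ver}. If \(Y\) is
an \(L\)-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{eq:conc}
\E e^{t(Y-\E Y)}\leq e^{t^2L^2/2}\qquad(t\in\R),
\end{equation}
and for \(N\) such functions
\begin{equation}\label{eq:max}
\E\max_{i\leq N}Y_i\leq\max_{i\leq N}\E Y_i+L\sqrt{2\log N}.
\end{equation}
These apply to \(\sup H\) and to \(\log\int e^H\,d\lambda\) when the process
\(H\) has variance at most \(L^2\) at every point.

Let \(H\) be a Gaussian process on a probability space \((\Omega,\lambda)\). Its
\emph{Gibbs measure} is the random probability proportional to
\(e^H\,d\lambda\). We denote by \(\omega^1,\omega^2,\dots\) independent samples
from it, and by \(\EE\) the expectation over both the Gaussian variables and the
samples. Let \(H_0,H_1,H'\) be independent, and let \(D\) be the covariance of
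\(H_1\) minus that of \(H_0\). For \(H=\sqrt{1-t}\,H_0+\sqrt t\,H_1+H'\),
Gaussian integration by parts gives \cite[Chapter 1]{PaBook}
\begin{equation}\label{eq:interp}
\frac{d}{dt}\,\E\log\int e^{H}\,d\lambda
=\frac12\,\EE\bigl[D(\omega^1,\omega^1)-D(\omega^1,\omega^2)\bigr].
\end{equation}
In particular,
\begin{equation}\label{eq:cov}
\Bigl|\E\log\int e^{H_1}\,d\lambda-\E\log\int e^{H_0}\,d\lambda\Bigr|
\leq\sup|D|.
\end{equation}

The following estimates will be used several times.

\begin{lemma}\label{lem:basic}
Let \(P\) have law \(\gamma_{m,n}\).
\begin{enumerate}
\item[(a)] If \(x,y\in B_2^n\), then
\(\E(P(x)-P(y))^2\leq m|x-y|^2+(|x|^m-|y|^m)^2\).
\item[(b)] If \(S\subset rB_2^n\), then
\(\E\sup_SP\leq\sqrt m\,r^{m-1}w(S)+r^m\).
\item[(c)] If \(S\subset S^{n-1}\) has diameter at most \(2\eps/\sqrt m\), where
\(\eps\leq1/2\), then
\[
\E\sup_SP\geq(1-2\eps^2)\sqrt m\,w(S).
\]
\item[(d)] If \(Z=-Z\subset B_2^n\), then \(\E\sup_{Z^m}|A|\leq m^{3/2}w(Z)\).
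\end{enumerate}
\end{lemma}

\begin{proof}
The left-hand side of (a) equals
\[
(|x|^m-|y|^m)^2+2\bigl((|x||y|)^m-\ip xy^m\bigr),
\]
and the last term is at most \(2m(|x||y|-\ip xy)\leq m|x-y|^2\).

The other parts follow from the Sudakov--Fernique inequality. In (b) we may take
\(r=1\) by homogeneity, and we compare \(P\) with \(\sqrt m\ip gx+g_0|x|^m\),
where \(g_0\) is a further standard Gaussian variable. In (c), any \(x,y\in S\)
satisfy \(\ip xy\geq1-2\eps^2/m\), whence
\[
2(1-\ip xy^m)\geq m\ip xy^{m-1}|x-y|^2\geq m(1-2\eps^2)|x-y|^2 .
\]
In (d) the absolute value can be dropped by symmetry. Since
\[
|x_1\otimes\dots\otimes x_m-y_1\otimes\dots\otimes y_m|^2
\leq m\sum_l|x_l-y_l|^2,
\]
we compare \(A\) with \(\sqrt m\sum_l\ip{g_l}{x_l}\), for independent standard
Gaussian vectors \(g_l\).
\end{proof}

When \(m=1\) we have \(M(P)=V(P)\) and \(\E V(P)\geq w(T)\), so all our positive
results are immediate. In the proofs we therefore take \(m\geq2\).

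\section{Polytopes with two orbits of vertices}

We begin with the examples, which show what a general result cannot say. In this
section \(m\geq2\) is fixed, and \(Q_N=N^{-1/2}\{-1,1\}^N\). The first example
is a tall bipyramid over the cube.

\begin{proposition}
Let \(K_N\subset\R e_0\oplus\R^N\) be the convex hull of \(Q_N\) and the two
points \(\pm N^{1/(2m)}e_0\). Then \(V(P)/M(P)\to0\) in probability.
\end{proposition}

\begin{proof}
Put \(L=N^{1/(2m)}\). By \eqref{eq:max}, \(\E V(P)\leq L^m+C\sqrt N\leq C\sqrt N\).
Let \(\sqrt m\,g_j\) be the coefficient of \(x_0^{m-1}x_j\), and choose
\(y\in Q_N\) with the signs of the \(g_j\). These monomials contribute
\[
\sqrt m\,L^{m-1}N^{-1/2}\sum_{j=1}^N|g_j|
\]
to \(P(Le_0+y)\). Given the \(g_j\), the contribution of the other monomials is
a centered Gaussian variable of variance at most \((L^2+1)^m\leq C_mN\). Since
\((Le_0+y)/2\in K_N\), we get \(M(P)\geq c_mL^{m-1}\sqrt N\) with probability
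tending to one.
\end{proof}

When the two orbits lie on the same sphere, the failure is a second-order
effect.

\begin{proposition}\label{prop:counter}
For every \(m\geq2\) there are \(c_m>0\) and, for all large \(N\), centrally
symmetric polytopes \(K_N\subset\R^{2N+1}\) with the following properties. The
vertices of \(K_N\) are unit vectors and form two orbits of a finite orthogonal
group, \(w(K_N)\to\infty\), and
\[
\Prob\bigl(V(P)\leq(1-c_m)M(P)\bigr)\longrightarrow1 .
\]
\end{proposition}

\begin{proof}
Let \(e_0,\dots,e_N\) be the first \(N+1\) coordinate vectors, and place \(Q_N\)
in the last \(N\) coordinates. Set \(\ell_N=\sqrt{2\log N}\) and
\(\eps_N=\ell_N\sqrt{\pi/(2mN)}\), and define
\[
S(s,t,\tau)=\{\pm se_0\pm te_i+\tau\eps_Ny:\ 1\leq i\leq N,\ y\in Q_N\}.
\]
This is an orbit of the group generated by the sign changes of all coordinates
and the permutations of \(e_1,\dots,e_N\). Put
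\[
\sigma(s,t)=\bigl((s^2+t^2)^m-s^{2m}\bigr)^{1/2}.
\]
We claim that if \((s_N,t_N)\to(s,t)\) and \(\tau\geq0\), then
\begin{equation}\label{eq:example}
\ell_N^{-1}\max_{S(s_N,t_N,\tau)}|P|
\longrightarrow\sigma(s,t)+\tau(s^2+t^2)^{(m-1)/2}
\end{equation}
in probability.

Let \(z\) range over the points \(\pm s_Ne_0\pm t_Ne_i\). For each choice of the
two signs, the \(N\) variables \(P(z)-P(\pm s_Ne_0)\) are independent, with
variance \(\sigma(s_N,t_N)^2\). Hence
\(\ell_N^{-1}\max_z|P(z)|\to\sigma(s,t)\) in probability. By
Lemma~\ref{lem:basic}(d) applied to the Euclidean ball,
\[
P(z+\tau\eps_Ny)=P(z)+\tau\eps_N\ip{\nabla P(z)}y+O_{\Prob}(\eps_N^2\sqrt N)
\]
uniformly in \(z\) and \(y\), and the error tends to zero. The last \(N\)
coordinates of \(\nabla P(z)\) are independent, with variance \(m|z|^{2m-2}\).
Thus, by \eqref{eq:max},
\[
\max_{y\in Q_N}\ip{\nabla P(z)}y=|z|^{m-1}\sqrt{2mN/\pi}+O_{\Prob}(\ell_N)
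\]
uniformly in \(z\). Since \(Q_N=-Q_N\), this proves \eqref{eq:example}.

Now take \(a,b>0\) with \(a^2+b^2=1\), and let
\[
\phi(\delta)=\sigma(a-\delta b,b+\delta a)
=\bigl((1+\delta^2)^m-(a-\delta b)^{2m}\bigr)^{1/2}.
\]
Then \(\phi'(0)>0\), and
\[
\frac{\phi(0)\phi''(0)}m
=1-(2m-1)a^{2m-2}b^2-\frac{ma^{4m-2}b^2}{1-a^{2m}}
=-\frac{m-1}2\,b^2+O(b^4)
\]
as \(b\to0\). Fix \(b\) so that \(\phi''(0)<0\). For small \(\delta>0\), put
\[
\rho=\sqrt{1+\delta^2},
\qquad
\tau=\rho^{1-m}\bigl(\phi(\delta)-\phi(-\delta)\bigr)>0,
\qquad
r_N=\bigl(1-\tau^2\eps_N^2/\rho^2\bigr)^{1/2}.
\]
The set
\[
T_N=S(a-\delta b,\,b+\delta a,\,0)\ \cup\
S\bigl(r_N(a+\delta b),\,r_N(b-\delta a),\,\tau\bigr)
\]
lies on the sphere of radius \(\rho\), so it is the set of vertices of its
convex hull. By \eqref{eq:example} and the choice of \(\tau\), both orbits give
the same limit, and \(V(P)/\ell_N\to\phi(\delta)\) in probability.

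Taking midpoints between the two orbits, we see that \(\conv T_N\) contains a
set \(S(s_N,t_N,\tau/2)\) with \((s_N,t_N)\to(a,b)\). For this set, the limit in
\eqref{eq:example} is
\[
\phi(0)+\frac\tau2=\phi(\delta)-\frac12\phi''(0)\delta^2+O(\delta^3).
\]
Fix \(\delta\) so small that this exceeds \(\phi(\delta)\), and let
\(K_N=\rho^{-1}\conv T_N\). The dilation does not change \(V(P)/M(P)\), and the
first orbit alone has width of order \(\ell_N\).
\end{proof}

\section{A reduction to averages of vertices}

From now on \(T\subset S^{n-1}\) is compact, \(K=\conv T\), and
\[
\kappa=\E V(P)\geq\sqrt{2/\pi}.
\]
Replacing \(T\) by \(T\cup(-T)\) leaves \(V(P)\) unchanged, does not decrease
\(M(P)\) or \(w(T)\), and turns an orbit of \(G\) into an orbit of
\(G\cup(-G)\). We therefore assume that \(T=-T\). No other symmetry is needed in
this section.

We first construct a norm adapted to \(T\) at the scale \(m^{-1/2}\).

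\begin{lemma}\label{lem:net}
There are a finite set \(\cN\subset T\) and a compact convex set
\(Z=-Z\subset B_2^n\), with gauge \(\|\cdot\|_Z\), such that every point of
\(T\) is within distance \(1/(2\sqrt m)\) of \(\cN\),
\[
\sqrt{\log|\cN|}\leq C\kappa,
\qquad
w(Z)\leq C\kappa,
\qquad
K\subset2Z,
\]
and
\begin{equation}\label{eq:gauge}
\sqrt m\,\|v-u\|_Z\leq1+\sqrt m\,|v-u|\qquad(v\in T,\ u\in\cN).
\end{equation}
\end{lemma}

\begin{proof}
Let \(\cN_0\subset T\) be a maximal set whose distinct points satisfy
\(|u\pm u'|\geq1/(2\sqrt m)\) for both signs, and put \(\cN=\cN_0\cup(-\cN_0)\).
Distinct points of \(\cN_0\) satisfy \(|\ip u{u'}|^m\leq e^{-1/8}\), so the
bound on \(|\cN|\) follows from Sudakov's minoration. For \(v\in T\), choose
\(v^*\in\cN\) with \(|v-v^*|\leq1/(2\sqrt m)\).

Let \(Z\) be the closed convex hull of the vectors
\[
\pm2\sqrt m\,(v-v^*)\quad(v\in T),
\qquad
\frac{u-u'}{|u-u'|}\quad(u,u'\in\cN,\ u\neq u').
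\]
By Lemma~\ref{lem:basic}(c) with \(\eps=1/2\), the vectors of the first kind
with a given sign and a given \(v^*\) form a set of width at most \(4\kappa\).
Hence \(w(Z)\leq C\kappa\) by \eqref{eq:max}. Taking \(u'=-u\) shows that
\(\cN\subset Z\), and so \(T\subset2Z\). Finally,
\[
\sqrt m\,\|v-u\|_Z\leq\tfrac12+\sqrt m\,|v^*-u|\leq1+\sqrt m\,|v-u|.
\qedhere
\]
\end{proof}

For \(u\in\cN\) and \(L\geq1\), consider the cap
\[
K_{u,L}=\{x\in K:\ \ip xu\geq1-L/m\}.
\]
If \(x\in K_{u,L}\) is the barycenter of a probability \(\nu\) on \(T\), then
the identity \(|v-u|^2=2(1-\ip vu)\) and \eqref{eq:gauge} give
\begin{equation}\label{eq:cap}
\int m|v-u|^2\,d\nu(v)\leq2L,
\qquad
\sqrt m\,\|x-u\|_Z\leq1+\sqrt{2L}.
\end{equation}

\begin{proposition}\label{prop:inscribed}
There is an absolute constant \(C\) such that, for all \(m,n\) and every compact
\(T\subset S^{n-1}\),
\[
\E M(P)\leq C\,\E V(P)
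\qquad\text{and}\qquad
w(T)\leq C\,\E V(P).
\]
\end{proposition}

\begin{proof}
The second inequality is contained in Lemma~\ref{lem:net}. For the first, cover
\(K\) by the shells
\[
K^{(s)}=\{x\in K:\ s-1\leq m(1-|x|^2)\leq s\},\qquad s=1,\dots,m,
\]
discarding the empty ones. If \(x\in K^{(s)}\) is the barycenter of \(\nu\),
then \(\int|v-x|^2\,d\nu=1-|x|^2\leq s/m\). So some \(u\in\cN\) satisfies
\(\sqrt m\,|u-x|\leq\sqrt s+1/2\), and
\[
2(1-\ip xu)=|u-x|^2+1-|x|^2\leq4s/m .
\]
Thus \(K^{(s)}\) is covered by the caps \(K_{u,2s}\). By \eqref{eq:cap}, each of
them has width at most \(C\kappa\sqrt{s/m}\). The shell lies in a ball
\(rB_2^n\) with \(r\leq1\) and \(r^{m-1}\leq e^{-(s-1)/4}\).
Lemma~\ref{lem:basic}(b) and \eqref{eq:max} now give
\begin{equation}\label{eq:shell}
\E\max_{K^{(s)}}|P|\leq C\sqrt s\,e^{-s/4}\kappa ,
\end{equation}
and we sum over \(s\).
\end{proof}

For \(\omega=(v_1,\dots,v_k)\in T^k\), write
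\(\bar\omega=(v_1+\dots+v_k)/k\). The next proof uses Maurey's empirical method
\cite{Pisier}, preceded by a truncation which makes \(k\) independent of the
degree.

\begin{proposition}\label{prop:maurey}
For every \(\eta>0\) there is an integer \(k\), depending only on \(\eta\), such
that for all \(m,n\) and every compact \(T=-T\subset S^{n-1}\),
\[
\E M(P)\leq\E\max_{\omega\in T^k}|P(\bar\omega)|+\eta\kappa .
\]
\end{proposition}

\begin{proof}
We first bound the derivatives of \(P\) near \(\cN\). For \(u\in\cN\) and \(h\)
in the span of \(T\), put
\[
\|h\|_u=\max\bigl\{m|\ip hu|,\ \sqrt m\,\|h\|_Z\bigr\}.
\]
Let \(D_\rho\) be the supremum of the absolute values of the first and second
derivatives of \(t\mapsto P(x+th)\) at \(t=0\), over \(u\in\cN\),
\(\|x-u\|_u\leq\rho\) and \(\|h\|_u\leq1\). We claim that
\begin{equation}\label{eq:deriv}
\E D_\rho\leq C_\rho\kappa .
\end{equation}

Let \(\Pi\) be the orthogonal projection onto \(u^\perp\). By the orthogonal
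invariance of \(\gamma_{m,n}\),
\[
P(x)=\sum_{j=0}^m\binom mj^{1/2}\ip xu^{m-j}P_{u,j}(\Pi x),
\]
where \(P_{u,j}\) is a Bombieri Gaussian polynomial of degree \(j\) on
\(u^\perp\). Let \(N_{u,j}\) be the supremum on \((\Pi Z)^j\) of the absolute
value of its symmetric \(j\)-linear form, with \(N_{u,0}=|P(u)|\). This form is
distributed as the symmetrization of a form with independent standard Gaussian
coefficients. Since \(w(\Pi Z)\leq w(Z)\), Lemma~\ref{lem:basic}(d) and
\eqref{eq:max} give
\[
\E\max_{u\in\cN}N_{u,j}\leq C(j+1)^{3/2}\kappa .
\]
For \(x,h\) as above we have \(\Pi x\in\rho m^{-1/2}\Pi Z\),
\(\Pi h\in m^{-1/2}\Pi Z\), and \(|\ip xu|+|\ip hu|\leq1+(\rho+1)/m\). Hence,
for complex \(t\) with \(|t|\leq1\),
\[
|P(x+th)|\leq e^{\rho+1}\sum_{j=0}^m\frac{(\rho+1)^j}{\sqrt{j!}}\,N_{u,j}.
\]
Cauchy's estimates yield \eqref{eq:deriv}.

By \eqref{eq:shell}, we can choose \(L\geq1\), depending only on \(\eta\), such
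that
\[
\sum_{s>L/2}\E\max_{K^{(s)}}|P|\leq\eta\kappa/3 .
\]
Every point \(x\) of the remaining shells belongs to some cap \(K_{u,L}\). Fix
such \(x\) and \(u\), and write \(x\) as the barycenter of a finitely supported
probability \(\nu\) on \(T\). Let \(\Lambda\geq8L\). Define \(\nu'\) by moving
to \(u\) all the mass of the set
\[
T_{\rm far}=\{v\in T:\ \sqrt m\,|v-u|>\Lambda\},
\]
and let \(x'\) be the barycenter of \(\nu'\). We show that
\begin{equation}\label{eq:trunc}
|P(x)|\leq|P(x')|+\frac{8L}\Lambda\,D_{4L}.
\end{equation}

This is clear if \(T_{\rm far}\) is empty. Otherwise \(\sqrt m>\Lambda/2\), and
\[
0<1-L/m\leq\ip xu\leq\ip{x'}u\leq1 .
\]
So there is \(a\in[1-L/m,1]\) with \(\ip{ax'}u=\ip xu\). By \eqref{eq:gauge} and
\eqref{eq:cap},
\[
\sqrt m\,\|x'-x\|_Z
\leq\int_{T_{\rm far}}\bigl(1+\sqrt m\,|v-u|\bigr)\,d\nu
\leq\frac2\Lambda\int m|v-u|^2\,d\nu\leq\frac{4L}\Lambda .
\]
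Since \(x'\in2Z\), also \(\sqrt m\,\|ax'-x'\|_Z\leq2L/\sqrt m\leq4L/\Lambda\).
Therefore \(\|ax'-x\|_u\leq8L/\Lambda\leq1\), while \(\|x-u\|_u\leq3L\) by
\eqref{eq:cap}. The mean value theorem and \(|P(ax')|\leq|P(x')|\) give
\eqref{eq:trunc}.

Keeping \(P\) fixed, draw \(v_1,\dots,v_k\) independently from \(\nu'\), and set
\[
y_i=\frac{v_1+\dots+v_i+(k-i)x'}k\qquad(0\leq i\leq k).
\]
Every \(v\) in the support of \(\nu'\) satisfies \(\|v-u\|_u\leq\Lambda^2\).
Thus \((y_i)\) is a martingale starting at \(x'\), with
\(\|y_i-u\|_u\leq\Lambda^2\) and \(\|y_i-y_{i-1}\|_u\leq2\Lambda^2/k\). In
Taylor's formula for \(P(y_i)-P(y_{i-1})\), the first-order term has mean zero.
Hence the mean of \(P(y_k)\) differs from \(P(x')\) by at most
\(2\Lambda^4D_{\Lambda^2}/k\). We conclude that
\[
|P(x)|\leq\max_{\omega\in T^k}|P(\bar\omega)|
+\frac{8L}\Lambda\,D_{4L}+\frac{2\Lambda^4}k\,D_{\Lambda^2}.
\]
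By \eqref{eq:deriv}, we can choose first \(\Lambda\) and then \(k\) so that each
of the last two terms has expectation at most \(\eta\kappa/3\).
\end{proof}

\section{The polynomial and the multilinear form}

We now compare exponential averages. It is convenient to call the degree \(p\);
it is fixed until Proposition~\ref{prop:uniform}. For a probability \(\lambda\)
on \(B_2^n\) and \(\beta>0\), define
\[
F_p(\lambda,\beta)=\E\log\int e^{\beta P}\,d\lambda,
\qquad
\widetilde F_p(\lambda,\beta)
=\frac1p\,\E\log\int e^{\beta\sqrt p\,A}\,d\lambda^{\otimes p},
\]
where \(P\) and \(A\) have degree \(p\geq2\).

Suppose first that \(\lambda\) is carried by \(S^{n-1}\). For
\(\omega=(x_1,\dots,x_p)\) and \(\omega'=(x_1',\dots,x_p')\) in \((S^{n-1})^p\),
put
\[
R(\omega,\omega')=\bigl(\ip{x_1}{x_1'},\dots,\ip{x_p}{x_p'}\bigr)\in[-1,1]^p .
\]
Let \(P_1,\dots,P_p\) be copies of \(P\). For each multiindex
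\(\alpha\in\mathbb N_0^p\setminus\{0\}\), let \(h_\alpha\) be a Gaussian process
with covariance \(R(\omega,\omega')^\alpha\); it is obtained by pairing a
standard Gaussian tensor with \(\bigotimes_lx_l^{\otimes\alpha_l}\). Take all
these processes and \(A\) independent. For \(0\leq t\leq1\), consider
\begin{equation}\label{eq:H}
H(\omega)=\beta\sqrt{1-t}\sum_{l=1}^pP_l(x_l)+\beta\sqrt{tp}\,A(\omega)
+\sum_{1\leq|\alpha|\leq\beta}z_\alpha h_\alpha(\omega),
\end{equation}
where
\[
z_\alpha\in[s_\alpha,2s_\alpha],
\qquad
s_\alpha=2^{-|\alpha|}\beta^{3/4}.
\]
We form the Gibbs measure of \(H\) with respect to \(\lambda^{\otimes p}\), and
write \(R_{ab}=R(\omega^a,\omega^b)\).

The last sum in \eqref{eq:H} has variance at most \(C_p\beta^{3/2}\). Hence
\eqref{eq:interp} and \eqref{eq:cov} give, for every choice of \(z=(z_\alpha)\),
\begin{equation}\label{eq:sumrule}
\Bigl|\widetilde F_p(\lambda,\beta)-F_p(\lambda,\beta)
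-\frac{\beta^2}{2p}\int_0^1\EE\,\Delta(R_{12})\,dt\Bigr|\leq C_p\beta^{3/2},
\end{equation}
where
\[
\Delta(q)=q_1^p+\dots+q_p^p-p\,q_1\cdots q_p .
\]
The function \(\Delta\) is nonnegative on \([0,1]^p\), and it vanishes when all
the coordinates are equal. So we need to locate the distribution of \(R_{12}\).

We use the following known result. The positivity is due to Talagrand and the
ultrametricity to Panchenko \cite{PaUltra}; see
\cite[Theorems 1.7, 2.14 and 2.16]{PaBook}. The identities \eqref{eq:GG} are
those of Ghirlanda and Guerra.

\begin{lemma}[Positivity and ultrametricity]\label{lem:ultra}
Let \((Q_{ab})_{a,b\geq1}\) be a random symmetric positive semidefinite array
with \(Q_{aa}=1\), whose law is invariant under finite permutations of the
indices. Suppose that for every \(r\geq2\), every bounded measurable function
\(f\) of \((Q_{ab})_{a,b\leq r}\) and every bounded measurable \(\psi\),
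\begin{equation}\label{eq:GG}
r\,\E[f\psi(Q_{1,r+1})]
=\E f\;\E\psi(Q_{12})+\sum_{a=2}^r\E[f\psi(Q_{1a})].
\end{equation}
Then, almost surely, \(Q_{12}\geq0\) and the two smallest among
\(Q_{12},Q_{13},Q_{23}\) are equal.
\end{lemma}

To measure the fluctuations of \(h_\alpha\) at a sampled point, set
\[
\delta_\alpha=\beta^{-3/4}\,
\EE\bigl|h_\alpha(\omega^1)-\EE h_\alpha(\omega^1)\bigr| .
\]
The next lemma is the synchronization argument of \cite{PaMulti}, in the form we
need.

\begin{lemma}\label{lem:sync}
Consider a sequence of processes \eqref{eq:H} in which \(\beta\to\infty\) and
\(n,\lambda,t,z\) vary arbitrarily. Suppose that \(\delta_\alpha\to0\) for every
\(\alpha\), and that the law of \(R_{12}\) under \(\EE\) converges to \(\zeta\).
Then the support of \(\zeta\) is contained in \([0,1]^p\), and it is totally
ordered by the coordinatewise order.
\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume that the whole array \((R_{ab})\)
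converges in law. If \(f\) is a continuous function of \((R_{ab})_{a,b\leq r}\)
and \(|\alpha|\leq\beta\), Gaussian integration by parts gives
\begin{align*}
\EE[f\,h_\alpha(\omega^1)]
&=z_\alpha\,\EE\Bigl[f\Bigl(1+\sum_{a=2}^rR_{1a}^\alpha
-rR_{1,r+1}^\alpha\Bigr)\Bigr],\\
\EE h_\alpha(\omega^1)&=z_\alpha\bigl(1-\EE R_{12}^\alpha\bigr).
\end{align*}
Subtract \(\EE f\) times the second identity from the first, and divide by
\(z_\alpha\). The left-hand side is then at most
\(2^{|\alpha|}\delta_\alpha\sup|f|\) in absolute value. So the limiting
vector-valued array, which we still call \((R_{ab})\), satisfies \eqref{eq:GG}
for continuous \(f\) and monomials \(\psi\). These functions determine measures
on a cube, so \eqref{eq:GG} holds for all bounded measurable \(f\) and \(\psi\).

Let \((X_{ab})\) and \((Y_{ab})\) be two coordinates of the limiting array.
Lemma~\ref{lem:ultra} applies to \(X\), to \(Y\) and to \((X+Y)/2\). This gives
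the first assertion. If the support of \(\zeta\) contained two incomparable
points, then \eqref{eq:GG} with \(r=2\) would show that, for a suitable choice
of the two coordinates,
\[
X_{12}<X_{13}\qquad\text{and}\qquad Y_{12}>Y_{13}
\]
with positive probability. On this event \(X_{23}=X_{12}\) and
\(Y_{23}=Y_{13}\). Then \(X_{23}+Y_{23}\) is strictly smaller than both
\(X_{12}+Y_{12}\) and \(X_{13}+Y_{13}\), which contradicts
Lemma~\ref{lem:ultra} for \((X+Y)/2\).
\end{proof}

The first comparison holds for every measure.

\begin{proposition}\label{prop:domination}
For fixed \(p\), as \(\beta\to\infty\),
\[
F_p(\lambda,\beta)\leq\widetilde F_p(\lambda,\beta)+o(\beta^2),
\]
uniformly over \(n\) and over all probabilities \(\lambda\) on \(B_2^n\).
\end{proposition}

\begin{proof}
Assume first that \(\lambda\) is carried by the sphere. Choose the \(z_\alpha\)
independently and uniformly in their intervals, and denote the corresponding
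average by \(\E_z\). A standard convexity argument \cite[Section 3.2]{PaBook}
shows that \(\E_z\delta_\alpha\to0\) for each \(\alpha\), uniformly in
\(n,\lambda,t\). We include it, since uniformity matters here.

Fix the other coefficients, write \(s=s_\alpha\), and regard
\(\theta(y)=\log\int e^H\,d\lambda^{\otimes p}\) as a function of
\(y=z_\alpha\in[0,3s]\). Then \(\theta'\) and \(\theta''\) are the mean and the
variance of \(h_\alpha\) under the Gibbs measure. The function
\(\varphi=\E\theta\) satisfies
\[
0\leq\varphi'(y)=y\bigl(1-\EE R_{12}^\alpha\bigr)\leq2y ,
\]
so the average of \(\varphi''\) over \([s,2s]\) is at most \(4\). By
\eqref{eq:conc}, \(\E|\theta-\varphi|\leq C_p\beta\). Comparing the derivatives
of the convex functions \(\theta\) and \(\varphi\) with their difference
quotients, we get, for \(y\in[s,2s]\) and \(0<d\leq s\),
\[
\E|\theta'(y)-\varphi'(y)|\leq\varphi'(y+d)-\varphi'(y-d)+C_p\beta/d .
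\]
The average of the right-hand side over \([s,2s]\) is at most
\(12d+C_p\beta/d\). For \(\beta\) large in terms of \(\alpha\) we may take
\(d=\sqrt\beta\), and then
\[
\E_z\delta_\alpha\leq\beta^{-3/4}\bigl(2+C_p\sqrt\beta\bigr)\longrightarrow0 .
\]

Suppose that \(\E_z\EE\,\Delta(R_{12})\leq-\eta<0\) along a sequence of values
of \(n,\lambda,t,\beta\) with \(\beta\to\infty\). Since \(|\Delta|\leq2p\), the
set of \(z\) for which \(\EE\,\Delta(R_{12})\leq-\eta/2\) has probability at
least \(\eta/(4p)\). On the other hand,
\[
\E_z\sum_\alpha2^{-|\alpha|}\min\{1,\delta_\alpha\}\longrightarrow0 .
\]
So we can select \(z\) in that set in such a way that \(\delta_\alpha\to0\) for
every \(\alpha\). By Lemma~\ref{lem:sync}, every limit law of \(R_{12}\) is
carried by \([0,1]^p\), where \(\Delta\geq0\). This is a contradiction.
Averaging \eqref{eq:sumrule} over \(z\) proves the proposition on the sphere.

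For general \(\lambda\), fix an integer \(J\). Move each point by at most
\(1/J\) so that its norm belongs to \(\{1/J,2/J,\dots,1\}\). By \eqref{eq:cov},
this changes \(F_p\) and \(\widetilde F_p\) by at most \(2p\beta^2/J\). The new
measure has the form \(\lambda'=\sum_ja_j\lambda_j\), where \(a_j>0\) and
\(\lambda_j\) is a probability on the sphere of radius \(j/J\). By
\eqref{eq:max},
\[
F_p(\lambda',\beta)\leq\max_j\bigl(\log a_j+F_p(\lambda_j,\beta)\bigr)
+\log J+\beta\sqrt{2\log J},
\]
whereas \(\widetilde F_p(\lambda',\beta)\geq\log a_j+\widetilde F_p(\lambda_j,\beta)\)
for every \(j\). By homogeneity, the spherical case applies to \(\lambda_j\),
with \(\beta(j/J)^p\) in place of \(\beta\). We let \(\beta\to\infty\), and then
\(J\to\infty\).
\end{proof}

The reverse comparison is where transitivity is essential.

\begin{proposition}\label{prop:equality}
Let \(\mu\) be the invariant probability on an orbit \(T\subset S^{n-1}\) of a
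closed group \(G\subset O(n)\). For fixed \(p\), as \(\beta\to\infty\),
\[
\widetilde F_p(\mu,\beta)=F_p(\mu,\beta)+o(\beta^2),
\]
uniformly over \(n\), \(G\) and \(T\).
\end{proposition}

\begin{proof}
This time we take \(z_\alpha=s_\alpha\). The covariance of \(H\) is then a
symmetric function of the coordinates of \(R\), so the law of \(R_{12}\) is
invariant under permutations of its coordinates. A random choice of \(z\) would
destroy this property, and we must bound \(\delta_\alpha\) in another way.

Let \(g\) be the standard Gaussian vector formed by all the coefficients in
\eqref{eq:H}, and write \(H(\omega)=\ip g{\Phi(\omega)}\). Under \(\EE\), the
conditional density of \(g\) given \(\omega^1=\omega\) is proportional to
\(e^{-U(g)}\), where
\[
U(g)=\frac{|g|^2}2-\ip g{\Phi(\omega)}
+\log\int e^{\ip g{\Phi(\omega')}}\,d\mu^{\otimes p}(\omega').
\]
The last term is convex, so \(\nabla^2U\geq I\). For such a density, the
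Brascamp--Lieb inequality \cite{BL} states that every linear functional of norm
one has variance at most one. For \(|\alpha|\leq\beta\), the variable
\(h_\alpha(\omega)\) is such a functional of \(g\). Its conditional mean is
\[
\frac{\E\bigl[h_\alpha(\omega)\,e^{H(\omega)}\big/\int e^H\,d\mu^{\otimes p}\bigr]}
{\E\bigl[e^{H(\omega)}\big/\int e^H\,d\mu^{\otimes p}\bigr]} .
\]
This does not depend on \(\omega\), because \(G^p\) acts transitively on \(T^p\)
and preserves both \(\mu^{\otimes p}\) and the joint law of \((H,h_\alpha)\).
Therefore the total variance of \(h_\alpha(\omega^1)\) is at most one, and
\(\delta_\alpha\leq\beta^{-3/4}\).

Consider now any sequence of orbits and of values of \(t\), with
\(\beta\to\infty\), and let \(\zeta\) be a limit law of \(R_{12}\). Its support
is invariant under permutations of the coordinates, and it is totally ordered by
Lemma~\ref{lem:sync}. A vector with two different coordinates is not comparable
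with the vector obtained by exchanging them. Hence all the coordinates are equal
on the support, and \(\int\Delta\,d\zeta=0\). Thus
\(\EE\,\Delta(R_{12})\to0\) uniformly, and \eqref{eq:sumrule} concludes the
proof.
\end{proof}

We can now pass from averages of vertices to vertices, and at the same time
remove the dependence on the degree. Let \(\mu_k\) be the law of \(\bar\omega\)
when \(\omega\in T^k\) has law \(\mu^{\otimes k}\).

\begin{proposition}\label{prop:uniform}
Let \(\mu\) be as in Proposition~\ref{prop:equality}. For fixed \(k\), as
\(\beta\to\infty\),
\[
F_m(\mu_k,\beta)\leq F_m(\mu,\beta)+o(\beta^2),
\]
uniformly over \(m\geq2\), \(n\), \(G\) and \(T\).
\end{proposition}

\begin{proof}
We begin with a fixed degree \(p\). Let \(v_{l,i}\), for \(l\leq p\) and
\(i\leq k\), be independent with law \(\mu\), and put
\(x_l=k^{-1}\sum_iv_{l,i}\). By multilinearity and convexity,
\[
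e^{\beta\sqrt p\,A(x_1,\dots,x_p)}
\leq k^{-p}\sum_{i_1,\dots,i_p}e^{\beta\sqrt p\,A(v_{1,i_1},\dots,v_{p,i_p})}.
\]
Integrating, we get \(\widetilde F_p(\mu_k,\beta)\leq\widetilde F_p(\mu,\beta)\).
Propositions~\ref{prop:domination} and~\ref{prop:equality} then give
\begin{equation}\label{eq:fixed}
F_p(\mu_k,\beta)\leq F_p(\mu,\beta)+o(\beta^2),
\end{equation}
uniformly over all orbits in all dimensions.

By passing to subsequences, it remains to consider a sequence along which
\(\beta\to\infty\), \(m\to\infty\), and the parity of \(m\) is constant. Fix
\(p\geq2\) with this parity, and let \(d\) be an odd integer nearest to \(m/p\).
Then \(d\to\infty\) and \(m/d\to p\). The set \(\{v^{\otimes d}:v\in T\}\) is an
orbit in the unit sphere of \((\R^n)^{\otimes d}\); let \(\mu'\) be its
invariant probability.

Both \(F_m(\mu_k,\beta)\) and \(F_p(\mu_k',\beta)\) can be written as
exponential averages over \((T^k,\mu^{\otimes k})\). Apart from the factor
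\(\beta^2\), the covariances of the two processes at \((v_i)\) and \((v_j')\)
are
\[
(\Av r_{ij})^m
\qquad\text{and}\qquad
(\Av r_{ij}^d)^p ,
\]
where \(r_{ij}=\ip{v_i}{v_j'}\) and \(\Av\) is the mean over the \(k^2\) pairs.
We claim that
\begin{equation}\label{eq:power}
\limsup_{m\to\infty}\ \sup_{r\in[-1,1]^{k^2}}
\bigl|(\Av r_{ij})^m-(\Av r_{ij}^d)^p\bigr|\leq\frac{C_k}p .
\end{equation}

Let \(r\) depend on \(m\), and pass to a subsequence along which
\(r_{ij}^d\to t_{ij}\). The second covariance tends to \((\Av t_{ij})^p\). If
all the \(t_{ij}\) are positive, then \(r_{ij}=1+(\log t_{ij}+o(1))/d\). In this
case the first covariance tends to \(\Gamma(t)^p\), where \(\Gamma(t)\) is the
geometric mean of the \(t_{ij}\). By our choice of parities, the same holds when
they are all negative, with \(\Gamma(t)=-\Gamma(-t)\). In the remaining cases,
either two of the \(r_{ij}\) have opposite signs, or \(d(1-|r_{ij}|)\to\infty\)
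for some pair. Then the first covariance tends to zero, and we set
\(\Gamma(t)=0\).

Changing the sign of \(t\) if necessary, write \(\Av t_{ij}=1-\tau\) with
\(0\leq\tau\leq1\). Then \(0\leq1-t_{ij}\leq k^2\tau\), \(\Gamma(t)\geq0\), and
\[
0\leq\Av t_{ij}-\Gamma(t)\leq C_k\tau^2 .
\]
Here the upper bound follows from Taylor's formula if \(k^2\tau\leq1/2\), and it
is trivial otherwise. Hence
\[
0\leq(\Av t_{ij})^p-\Gamma(t)^p\leq C_k\,p(1-\tau)^{p-1}\tau^2\leq4C_k/p ,
\]
which proves \eqref{eq:power}.

By \eqref{eq:cov}, \(F_m(\mu_k,\beta)\) and \(F_p(\mu_k',\beta)\) differ by at
most \((C_k/p+o(1))\beta^2\). The case \(k=1\) compares \(F_m(\mu,\beta)\) with
\(F_p(\mu',\beta)\) in the same way. Applying \eqref{eq:fixed} to \(\mu'\), we
obtain
\[
\limsup\beta^{-2}\bigl(F_m(\mu_k,\beta)-F_m(\mu,\beta)\bigr)\leq C_k/p .
\]
Since \(p\) may be taken arbitrarily large, the proof is complete.
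\end{proof}

\section{The passage to the maximum}

Proposition~\ref{prop:uniform} compares the quantities \(F_m/\beta\) with an
error \(o(\beta)\), so we can only afford values of \(\beta\) of order
\(\kappa\). For such values, \(F_m/\beta\) may miss a substantial part of the
maximum, coming from the small-scale structure of \(T\). We show that this part
is essentially no larger for averages of vertices than for vertices.

In this section \(T\subset S^{n-1}\) is an orbit, with invariant probability
\(\mu\). For \(v\in T\) and \(\eps>0\), put
\[
T_\eps(v)=\{v'\in T:\ |v'-v|\leq\eps/\sqrt m\},
\]
and
\[
b(\eps)=-\log\mu(T_\eps(v)),
\qquad
W(\eps)=\sqrt m\,w(T_\eps(v)).
\]
These numbers do not depend on \(v\). By Lemma~\ref{lem:basic}(c),
\(W(\eps)\leq2\kappa\) when \(\eps\leq1/2\).

\begin{lemma}\label{lem:twosided}
For \(k\geq1\), \(0<\eps\leq1/2\) and \(\beta>0\),
\begin{align*}
\E\max_{\omega\in T^k}P(\bar\omega)
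&\leq\frac{F_m(\mu_k,\beta)}\beta+W(\eps)+1+\frac{2k\,b(\eps)}\beta+2\eps^2\beta,\\
\E\max_{v\in T}P(v)
&\geq\frac{F_m(\mu,\beta)}\beta+(1-2\eps^2)W(\eps)-2\eps^2\beta .
\end{align*}
\end{lemma}

\begin{proof}
For \(\omega=(v_1,\dots,v_k)\), let
\[
H(\omega)=P(\bar\omega),
\qquad
B(\omega)=\prod_{i=1}^kT_\eps(v_i),
\qquad
Y(\omega)=\max_{B(\omega)}H-H(\omega).
\]
If \(\omega'\in B(\omega)\), then \(|\bar\omega'-\bar\omega|\leq\eps/\sqrt m\).
The standard deviation
\[
\tau=\Bigl(\frac1k\sum_i|v_i-\bar\omega|^2\Bigr)^{1/2}
=\bigl(1-|\bar\omega|^2\bigr)^{1/2}
\]
also changes by at most \(\eps/\sqrt m\) when \(\omega\) is replaced by
\(\omega'\). Moreover, \(|\bar\omega|^m=(1-\tau^2)^{m/2}\) is a
\(\sqrt{2m}\)-Lipschitz function of \(\tau\in[0,1]\). By
Lemma~\ref{lem:basic}(a), \(H(\omega')-H(\omega)\) has variance at most
\(3\eps^2\). Hence, by \eqref{eq:conc},
\begin{equation}\label{eq:Y}
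\log\E e^{\pm\beta Y(\omega)}\leq\pm\beta\,\E Y(\omega)+2\eps^2\beta^2 .
\end{equation}
The set \(\{\bar\omega':\omega'\in B(\omega)\}\) is the Minkowski average of the
sets \(T_\eps(v_i)\), so its width is \(W(\eps)/\sqrt m\).
Lemma~\ref{lem:basic}(b) gives \(\E Y(\omega)\leq W(\eps)+1\). When \(k=1\),
Lemma~\ref{lem:basic}(c) gives \(\E Y(\omega)\geq(1-2\eps^2)W(\eps)\).

If \(\omega_0\) maximizes \(H\), then \(H+Y=\max H\) on \(B(\omega_0)\), a set
of measure \(e^{-kb(\eps)}\). By the Cauchy--Schwarz inequality,
\[
e^{-2kb(\eps)}e^{\beta\max H}
\leq\int e^{\beta H}\,d\mu^{\otimes k}\int e^{\beta Y}\,d\mu^{\otimes k}.
\]
On the other hand, \(H+Y\leq\max H\) everywhere, so for \(k=1\)
\[
\int e^{\beta H}\,d\mu\leq e^{\beta\max H}\int e^{-\beta Y}\,d\mu .
\]
In both inequalities we take logarithms and expectations, and bound the last
factor using Jensen's inequality and \eqref{eq:Y}.
\end{proof}

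The errors in Lemma~\ref{lem:twosided} can be made small when
\(\eps\sqrt{b(\eps)}\) is small compared with \(\kappa\). Such a scale always
exists, by a version of Fernique's entropy bound for stationary processes.

\begin{lemma}\label{lem:scale}
For every \(0<\theta\leq1/2\) there is \(\eps_0>0\), depending only on
\(\theta\), such that
\[
\eps\sqrt{b(\eps)}\leq\theta\kappa
\qquad\text{for some }\eps\in[\eps_0,\theta].
\]
\end{lemma}

\begin{proof}
Let \(B_P(v,t)\) be the closed ball of radius \(t\) in \(T\) for the canonical
distance \((\E(P(v)-P(v'))^2)^{1/2}\). Talagrand's majorizing measure theorem
\cite{Tal} provides a probability \(\lambda\) on \(T\) such that
\[
\int_0^\infty\sqrt{\log\frac1{\lambda(B_P(v,t))}}\;dt
\leq C\,\E\max_TP\leq C\kappa
\qquad(v\in T).
\]
Let \(0<\eps\leq1\). If \(|v\pm v'|>\eps/\sqrt m\) for both signs, then
\[
\E(P(v)-P(v'))^2\geq2\bigl(1-e^{-\eps^2/2}\bigr)>\eps^2/4 .
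\]
Recalling that \(T=-T\), we get \(\mu(B_P(v,\eps/2))\leq2e^{-b(\eps)}\). By
Fubini's theorem, the \(\mu\)-average of \(\lambda(B_P(v,\eps/2))\) satisfies
the same bound. Thus \(\lambda(B_P(v,\eps/2))\leq4e^{-b(\eps)}\) on a set of
\(\mu\)-measure at least \(1/2\). Averaging the majorizing measure bound over
\(v\), and using \(\kappa\geq\sqrt{2/\pi}\), we obtain
\[
\int_0^1\sqrt{b(\eps)}\,d\eps\leq C_0\kappa
\]
with an absolute constant \(C_0\). Take \(\eps_0=\theta e^{-C_0/\theta}\). If
\(\sqrt{b(\eps)}>\theta\kappa/\eps\) on all of \([\eps_0,\theta]\), the last
integral would exceed \(C_0\kappa\).
\end{proof}

\section{Proof of the main result}

We now put the three preceding sections together.

\begin{theorem}\label{thm:main}
For every \(\eta>0\) there is a constant \(C_\eta\) with the following property.
Let \(m,n\geq1\), let \(T\) be the orbit of a unit vector under a closed
subgroup of \(O(n)\), and let \(K=\conv T\). If \(P\) has law \(\gamma_{m,n}\),
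then
\[
\E M(P)\leq(1+\eta)\,\E V(P)+C_\eta .
\]
\end{theorem}

\begin{proof}
As explained above, we may assume that \(m\geq2\) and \(T=-T\). Let
\(0<\eta\leq1/2\), and take \(k\) from Proposition~\ref{prop:maurey}. Apply
Lemma~\ref{lem:scale} with \(\theta=\eta/k\), and for the resulting \(\eps\) set
\[
\beta=\frac{\theta\kappa}{\eps^2}.
\]
Then
\[
\frac{k\,b(\eps)}\beta\leq\eta\kappa,
\qquad
\eps^2\beta\leq\eta\kappa,
\qquad
\eps^2W(\eps)\leq\eta\kappa,
\qquad
\kappa\leq\beta\leq\frac{\theta}{\eps_0^2}\,\kappa .
\]
The numbers \(k\), \(\theta\) and \(\eps_0\) depend only on \(\eta\). By
Proposition~\ref{prop:uniform}, there is therefore \(\kappa_0\), depending only
on \(\eta\), such that
\[
\frac{F_m(\mu_k,\beta)-F_m(\mu,\beta)}\beta\leq\eta\kappa
\qquad\text{whenever }\kappa\geq\kappa_0 .
\]
In that case, subtracting the two inequalities of Lemma~\ref{lem:twosided} gives
\[
\E\max_{\omega\in T^k}P(\bar\omega)\leq\kappa+9\eta\kappa+1 .
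\]
Since \(-P\) has the same law as \(P\), inserting the absolute value costs at
most \(\sqrt{2\log2}\), by \eqref{eq:max}. Proposition~\ref{prop:maurey} now
yields
\[
\E M(P)\leq(1+10\eta)\kappa+3 .
\]
If \(\kappa<\kappa_0\), then \(\E M(P)\leq C\kappa_0\) by
Proposition~\ref{prop:inscribed}. Replacing \(\eta\) by \(\eta/10\) finishes the
proof.
\end{proof}

The additive constant cannot be omitted. On the square, \(x_1^2-x_2^2\) vanishes
at every vertex, so \(V(P)<M(P)\) with positive probability when \(m=n=2\). For
large orbits the constant is negligible, and the vertices are almost norming.

\begin{corollary}
For each \(j\), let \(T_j\) be the orbit of a unit vector under a closed group
\(G_j\subset O(n_j)\), let \(K_j=\conv T_j\), and let \(P_j\) have law
\(\gamma_{m_j,n_j}\), where the degrees \(m_j\geq1\) are arbitrary. Suppose that
one of the following holds:
\begin{enumerate}
\item[(a)] \(\E V(P_j)\to\infty\);
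\item[(b)] \(w(T_j)\to\infty\);
\item[(c)] each \(G_j\) acts irreducibly on \(\R^{n_j}\), and \(n_j\to\infty\).
\end{enumerate}
Then
\[
\frac{V(P_j)}{M(P_j)}\longrightarrow1
\]
in probability.
\end{corollary}

\begin{proof}
Assume (a), and write \(\kappa_j=\E V(P_j)\). By \eqref{eq:conc},
\(V(P_j)/\kappa_j\to1\) in probability. By Theorem~\ref{thm:main}, the
nonnegative variables \((M(P_j)-V(P_j))/\kappa_j\) tend to zero in mean. This
gives the conclusion. Condition (b) implies (a) by
Proposition~\ref{prop:inscribed}.

Finally, we show that (c) implies (b). If \(G\) is irreducible, the symmetric
operator \(\int v\otimes v\,d\mu\) commutes with \(G\) and has trace one, so it
equals \(I/n\). Hence, for any subspace of dimension at most \(n/2\), the mean
squared distance from a point of \(T\) to the subspace is at least \(1/2\). We
can therefore choose successively at least \(n/2\) points of \(T\) at mutual
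distances at least \(1/\sqrt2\). Sudakov's minoration gives
\(w(T)\geq c\sqrt{\log(n/2)}\) for \(n\geq2\).
\end{proof}

Condition (c) holds for the signed permutations of a unit vector in \(\R^n\) as
\(n\to\infty\). It also holds, after normalization and as \(d\to\infty\), for
the orthogonal \(d\times d\) matrices under left and right multiplication. The
normalized permutation matrices satisfy (b), because the \(d\) cyclic shifts are
mutually orthogonal. These are the examples mentioned in the introduction.
Proposition~\ref{prop:counter} shows that, in every degree \(m\geq2\), the
theorem and the conclusion under (a) or (b) become false if one orbit is
replaced by two.

\end{document}
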